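# Certainty Equivalence without Slow Adaptation in Joint Identification and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the loop that fits a linear model to past data and applies the linear-quadratic regulator of that model. The candidates form an arbitrary compact set of stabilizable and detectable multivariable models of order $n$. Each estimate is held for $2n-1$ steps, or for $n$ steps if the state is measured, possibly with noise. We prove that the closed-loop energy is bounded by a constant times the misfit of the estimates plus the probing energy, however far the estimates jump. When the plant is among the candidates, least squares therefore gives finite $\ell_2$ gain, and exponential stability under mild forgetting. Maximum likelihood gives bounded average energy under Gaussian noise. No excitation, convexity, minimum-phase condition or initial stabilizing controller is needed. Two examples mark the limits. With state measurements, a hold of $n-1$ steps fails for some sequence of exact minimizers. If optimality is replaced by a positive bound on the closed-loop spectral radius, however small, there are nonconvex model sets and continuous designs for which exact maximum likelihood explodes with positive probability, despite white-noise probing.

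## 1. INTRODUCTION

An autonomous system that loses its model during operation must learn a new one from data produced by its own controller. The usual analysis of this situation is circular. Convergence of the estimator is proved for a stable loop, and stability of the loop is proved for a converged estimator. Somarakis et al. (2020) point out this difficulty for likelihood-based control from noisy state measurements. They report numerical evidence that a strong pole-placement margin keeps the loop safe, and they ask for explicit conditions on the control policy that certify safety.

The obstacle is that a global fit need not vary slowly. It can jump between distant models, and switching among stabilizing controllers can be destabilizing.

*Related Literature* Most stability theories control the motion of the estimate. Kumar (1990) obtains convergence of least squares outside a null set of plants, and Guo (1996) reweights the data to force convergence. Ho et al. (2021) select consistent models so as to limit their total movement. For scalar-input, scalar-output plants in a convex set, Miller (2017) proves exponential stability and finite gain with the projection algorithm. For the certainty-equivalent linear-quadratic (LQ) regulator with exact state measurements, Bartos et al. (2025) prove finite gain on convex sets of small diameter. Rantzer (2023) outlines a route to large sets through excitation.

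Supervisory control is closest to the present work. Morse (1996) treats a continuum of scalar-input, scalar-output plants in continuous time with any positive dwell time. Multivariable results use hysteresis over a finite partition (Hespanha et al., 2003), or finite covers with switching delays matched to the closed-loop decay (Buchstaller and French, 2016). Explicit gains for finitely many models appear in (Rantzer, 2021) and (Sun and Jadbabaie, 2026).

*Contribution* We show that for LQ designs the motion of the estimate is irrelevant, once each estimate is held for a time that depends only on the model order. Under uniform bounds on the candidates, prediction errors alone bound the closed-loop energy (Theorem 5). So does the misfit of each estimate on the data it has already seen (Theorem 6). The gain involves no covering number or other geometric property of the model set. To our knowledge this is the first such result for multivariable output feedback. It gives safety certificates first (Corollary 7), and consistency afterwards when the likelihood is correct and probing is present (Theorem 8).

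The idea is that a new model which explains the last few samples also explains the entire future planned by the old model. It can therefore copy that plan, and its optimal cost cannot be larger. Comparing optimal costs of models with the same closed loop is classical (Polderman, 1986; Campi and Kumar, 1998). We use a quantitative, finite-window form of that comparison, together with the determinant argument of Lai and Wei (1982). Section 8 shows that the hold time is sharp for state measurements and that a spectral margin cannot replace optimality.

## 2. NOTATIONS & DEFINITIONS

We write $|\cdot|$ for the Euclidean and spectral norms and $\rho(\cdot)$ for the spectral radius. For an interval $I$ of integers, $\|f\|_I^2=\sum_{t\in I}|f_t|^2$. Signals vanish at negative times, and $q^{-1}$ is the unit delay.

We use the following facts (Lancaster and Rodman, 1995). If $(A,B)$ is stabilizable and $(C,A)$ is detectable, the minimum of $\sum_{t\ge0}(|Cx_t|^2+|u_t|^2)$ subject to $x_{t+1}=Ax_t+Bu_t$ is $x_0^TPx_0$. The matrix $P$ is the limit of the Riccati iteration started at zero, and it depends continuously on $(A,B,C)$. The minimum is attained by $u_t=-Kx_t$, where
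$$K=(I+B^TPB)^{-1}B^TPA,\qquad \rho(A-BK)<1 .$$
Other positive definite weights on outputs and inputs reduce to this case by a change of coordinates.

## 3. PROBLEM SETUP

The plant is
$$x_{t+1}=A_*x_t+B_*u_t+w_t,\qquad y_t=C_*x_t+\xi_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. We put $z_t=(y_t,u_t)$. The disturbances are arbitrary sequences unless stated otherwise.

### 3.1 Candidate Models

Each $\theta$ in a set $\Theta$ specifies a stabilizable and detectable triple $(A,B,C)$, an observer gain $L$ and a feedthrough gain $D$. Its LQ matrices are $P$ and $K$, and $|x|_\theta^2=x^TPx$. We attach the subscript $\theta$ when needed. The predictor of model $\theta$ is
$$\hat x_{t+1}(\theta)=A\hat x_t(\theta)+Bu_t+Le_t(\theta),\qquad e_t(\theta)=y_t-C\hat x_t(\theta),\qquad \hat x_0(\theta)=0. \tag{2}$$

*Assumption 1.* There are $\kappa\ge m+p+2$ and $1\le\ell\le n$ such that, with $\lambda=1-1/\kappa$, every $\theta\in\Theta$ satisfies the following.

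i. The matrices $A,B,C,L,D,P,K$ have norm at most $\kappa$.

ii. Both $|(A-BK)^i|$ and $|(A-LC)^i|$ are at most $\kappa\lambda^i$ for all $i\ge0$.

iii. The minimal polynomial of $A-LC$ has degree at most $\ell$.

Every compact set of stabilizable and detectable triples satisfies this assumption with $\ell=n$, for example with Kalman gains and any bounded $D$.

### 3.2 Output Feedback Control

Models $\theta_0,\theta_1,\ldots\in\Theta$ are selected at the times $t_k=k\tau$, after $y_{t_k}$ is observed. The control is
$$u_t=-K_{\theta_k}\hat x_t(\theta_k)-D_{\theta_k}e_t(\theta_k)+v_t,\qquad t_k\le t<t_{k+1}. \tag{3}$$
Here $\hat x_t(\theta_k)$ is obtained by running (2) on all past data. The signal $v_t$ is an optional probing or feedforward input. The law (3) includes the usual LQG controllers.

For noisy state measurements, $C=I$, one may take $L=A$ and $D=K$. Then $\ell=1$ and
$$e_{t+1}(\theta)=y_{t+1}-A_\theta y_t-B_\theta u_t,\qquad u_t=-K_{\theta_k}y_t+v_t. \tag{4}$$
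This is the architecture of (Somarakis et al., 2020).

### 3.3 Identification Criteria

The misfit of a model, with forgetting factor $1/\alpha$, is
$$J_k(\theta)=\sum_{t=0}^{t_k}\alpha^t|e_t(\theta)|^2 .$$
We also consider the Gaussian likelihood criterion
$$l_k(\theta)=\sum_{t=1}^{t_k}\Big[\log\det S_\theta+\big|S_\theta^{-1/2}\big(e_t(\theta)-m_t(\theta)\big)\big|^2\Big], \tag{5}$$
where $\kappa^{-1}I\preceq S_\theta\preceq\kappa I$. The offsets satisfy $|m_t(\theta)|\le\kappa$ and account for an unknown disturbance mean.

Throughout Sections 4–7, Assumption 1 holds and
$$\tau\ge n+\ell-1,\qquad 1\le\alpha^\tau\le1+\kappa^{-10}. \tag{6}$$
The letter $c$ denotes a quantity bounded by $\kappa^{O(\tau)}$, which may change from line to line. Constants implied in exponents are absolute.

## 4. PRELIMINARY RESULTS

Sections 4 and 5 do not use (1). They hold for every output sequence, every sequence of models, and the inputs given by (3).

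By (2) and the Cauchy–Schwarz inequality, every $\theta\in\Theta$ satisfies
$$|\hat x_t(\theta)|^2\le2\kappa^5\sum_{s<t}\lambda^{t-1-s}|z_s|^2. \tag{7}$$

### 4.1 Two Elementary Bounds

*Lemma 2.* Let $f_t=RH^t\zeta$ for $t\ge0$. Suppose $\prod_{i=1}^\nu(H-\lambda_iI)=0$ with all $|\lambda_i|\le\lambda$. Then $\|f\|_{[0,\infty)}\le(2\kappa)^\nu\|f\|_{[0,\nu)}$.

*Proof.* The sequence $\prod_i(1-\lambda_iq^{-1})f_t$ vanishes for $t\ge\nu$, so its norm is at most $2^\nu\|f\|_{[0,\nu)}$. Each filter $(1-\lambda_iq^{-1})^{-1}$ has $\ell_2$ gain at most $\kappa$. ∎

*Lemma 3.* Fix $\theta\in\Theta$. Suppose $x_{t+1}=Ax_t+Bu_t+Le_t$ and $y_t=Cx_t+e_t$ for all $t\ge0$, with $z=(y,u)$ and $e$ square summable. Then
$$|x_0|_\theta\le\|z\|_{[0,\infty)}+c\|e\|_{[0,\infty)} .$$

*Proof.* Let $\delta_0=0$ and $\delta_{t+1}=(A-BK)\delta_t+Le_t$, so that $\|\delta\|\le\kappa^3\|e\|$. Then $x-\delta$ is a noise-free trajectory of $(A,B,C)$ from $x_0$. Its input is $u+K\delta$ and its output is $y-e-C\delta$. Its cost is at least $|x_0|_\theta^2$, and the triangle inequality gives the claim. ∎

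### 4.2 The Cost-to-Go across an Update

Let $I_j=[t_j,t_{j+1})$ and $\bar I_j=[t_j,t_{j+1}]$. Define
$$W_j=|\hat x_{t_j}(\theta_j)|_{\theta_j},\qquad \mathcal E_j=\|e(\theta_j)\|_{\bar I_j}^2+\|e(\theta_{j+1})\|_{\bar I_j}^2+\|v\|_{I_j}^2 .$$
Thus $W_j^2$ is the cost-to-go according to the model in use. The quantity $\mathcal E_j$ collects the errors of the outgoing and incoming models over one period.

*Proposition 4.* For every $j\ge0$,
$$\|z\|_{I_j}^2+W_{j+1}^2\le\big(W_j+c\sqrt{\mathcal E_j}\big)^2 .$$

*Proof.* Unprimed matrices belong to $\theta_j$ and primed ones to $\theta_{j+1}$. The plan of the outgoing model is, for all $t\ge t_j$,
$$\bar x_t=(A-BK)^{t-t_j}\hat x_{t_j}(\theta_j),\qquad \bar z_t=(\bar y_t,\bar u_t)=(C\bar x_t,-K\bar x_t).$$
Its cost is $\|\bar z\|_{[t_j,\infty)}^2=W_j^2$.

The difference $\delta_t=\hat x_t(\theta_j)-\bar x_t$ starts at zero. For $t\in I_j$ it obeys
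$$\delta_{t+1}=(A-BK)\delta_t+(L-BD)e_t(\theta_j)+Bv_t .$$
Hence
$$\|y-\bar y\|_{\bar I_j}+\|u-\bar u\|_{I_j}\le c\sqrt{\mathcal E_j}. \tag{8}$$

Now feed the whole plan to the predictor of the incoming model:
$$\bar x'_{t_j}=\hat x_{t_j}(\theta_{j+1}),\qquad \bar x'_{t+1}=A'\bar x'_t+B'\bar u_t+L'\bar e_t,\qquad \bar e_t=\bar y_t-C'\bar x'_t .$$
By (8) and the stability of $A'-L'C'$,
$$\|\bar x'-\hat x(\theta_{j+1})\|_{\bar I_j}\le c\sqrt{\mathcal E_j},\qquad\text{and therefore}\qquad \|\bar e\|_{\bar I_j}\le c\sqrt{\mathcal E_j}. \tag{9}$$

The pair $(\bar x,\bar x')$ is autonomous. Its transition matrix is block triangular, with diagonal blocks $A-BK$ and $A'-L'C'$. The product of their minimal polynomials annihilates it and has degree at most $n+\ell$. Since $\bar I_j$ contains $\tau+1\ge n+\ell$ samples, Lemma 2 extends (9) to
$$\|\bar e\|_{[t_j,\infty)}\le c\sqrt{\mathcal E_j}.$$

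Apply Lemma 3 to the incoming model from time $t_{j+1}$. With (9) this gives
$$W_{j+1}\le\|\bar z\|_{[t_{j+1},\infty)}+c\sqrt{\mathcal E_j}.$$
By (8) we also have $\|z\|_{I_j}\le\|\bar z\|_{I_j}+c\sqrt{\mathcal E_j}$. The triangle inequality in $\mathbb R^2$ completes the proof. ∎

## 5. STABILITY FROM GOODNESS OF FIT

Write $E_k=\sum_{t<t_k}\alpha^t|z_t|^2$ for the weighted input-output energy.

### 5.1 A Bound by Prediction Errors

The first result contains no term for the distance between successive models.

*Theorem 5.* Under Assumption 1, (3) and (6), every sequence of models satisfies
$$E_k\le c\sum_{j<k}\alpha^{t_j}\mathcal E_j\qquad\text{for all }k .$$

*Proof.* Proposition 4 and Young's inequality give
$$\|z\|_{I_j}^2+W_{j+1}^2\le(1+\kappa^{-10})W_j^2+c\,\mathcal E_j .$$
Multiply by $\alpha^{t_{j+1}}$ and sum over $j<k$. Using (6) and $W_0=0$,
$$E_k\le3\kappa^{-10}\sum_{j<k}\alpha^{t_j}W_j^2+c\sum_{j<k}\alpha^{t_j}\mathcal E_j .$$
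Since $\alpha\le2$ and $\alpha\lambda\le1-1/(2\kappa)$, inequality (7) gives $\sum_{j<k}\alpha^{t_j}W_j^2\le8\kappa^7E_k$. As $\kappa\ge4$, the first term on the right is at most $E_k/2$. ∎

### 5.2 A Bound by Past Misfit

Theorem 5 involves the errors of each model on data that arrive after it is selected. The main result needs only errors on data already seen.

*Theorem 6.* Let $d=p+\ell(p+m)$. Under Assumption 1, (3) and (6), there is $\Gamma=\kappa^{O(d\tau)}$ such that every sequence of models satisfies
$$E_k\le\Gamma\Big(\max_{j\le k}J_j(\theta_j)+\sum_{t<t_k}\alpha^t|v_t|^2\Big)\qquad\text{for all }k .$$

*Proof.* Fix $k$. For a fixed sequence of models, (2) and (3) are linear in the signals. It therefore suffices to prove $E_k\le\Gamma$ when the bracket is at most one.

*Step 1: growth over one period.* Let $X_t=1+\sum_{s<t}\alpha^s|z_s|^2$. By (7), $\alpha^t|\hat x_t(\theta)|^2\le4\kappa^5X_t$ for every $\theta$. For $t\in I_j$ with $j<k$, write
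$$y_t=C_{\theta_{j+1}}\hat x_t(\theta_{j+1})+e_t(\theta_{j+1}),\qquad \alpha^t|e_t(\theta_{j+1})|^2\le1 .$$
This bounds $\alpha^t|y_t|^2$ by $\kappa^{O(1)}X_t$, and (3) then does the same for $u_t$. Thus $X_{t+1}\le\kappa^{O(1)}X_t$, and
$$1+E_{j+1}\le c(1+E_j),\qquad j<k. \tag{10}$$
In the same way, using $\theta_j$, we get $\alpha^{t_j}|y_{t_j}|^2\le c(1+E_j)$ for $j\le k$.

*Step 2: a common regressor.* Put $\phi_t=(y_t,z_{t-1},\ldots,z_{t-\ell})\in\mathbb R^d$. For a model $\theta$, let $\pi_\theta(q^{-1})=\prod_i(1-\lambda_iq^{-1})$, where the $\lambda_i$ are the roots of the minimal polynomial of $A-LC$, with multiplicity. By (2),
$$\pi_\theta(q^{-1})e_t(\theta)=R_\theta\phi_t,\qquad |R_\theta|\le c. \tag{11}$$
Let $r=1-1/(2\kappa)$. The $i$-th impulse response coefficient of $1/\pi_\theta$ is at most $(2\kappa)^\ell r^i$ in modulus. Hence
$$|e_t(\theta)|^2\le c\sum_{i\ge0}r^i|R_\theta\phi_{t-i}|^2. \tag{12}$$
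Define
$$\Psi_j=\sum_{t\in\bar I_j}\alpha^t\sum_{i\ge0}r^i\phi_{t-i}\phi_{t-i}^T,\qquad U_j=I+\sum_{i<j}\Psi_i .$$
Since $\alpha r\le1-1/(4\kappa)$, we have $U_j\preceq I+8\kappa\sum_{t\le t_j}\alpha^t\phi_t\phi_t^T$. With (11) and Step 1, it follows that for $j\le k$,
$$\operatorname{tr}(R_\theta U_jR_\theta^T)\le c\big(1+J_j(\theta)\big),\qquad |U_j|\le c(1+E_j). \tag{13}$$

*Step 3: large errors increase the determinant.* Set
$$s_j=|U_j^{-1/2}\Psi_jU_j^{-1/2}|,\qquad Y_j=1+\sum_{i<j}s_i .$$
For $j<k$, both $\theta=\theta_j$ and $\theta=\theta_{j+1}$ satisfy $J_j(\theta)\le1$. By (12), (13) and $\Psi_j\preceq s_jU_j$,
$$\alpha^{t_j}\|e(\theta)\|_{\bar I_j}^2\le c\operatorname{tr}(R_\theta\Psi_jR_\theta^T)\le c\,s_j .$$
Theorem 5 now gives $1+E_j\le cY_j$ for $j\le k$.

We also have $s_j\le|U_{j+1}|$ and $\det U_{j+1}\ge(1+s_j)\det U_j$. By (10) and (13), there is one value $c\ge2$, fixed for the rest of the proof, such that
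$$s_j\le cY_j\quad(j<k),\qquad \prod_{j<k}(1+s_j)\le(cY_k)^d,\qquad E_k\le cY_k. \tag{14}$$

*Step 4: these inequalities bound $Y_k$.* Let $\Lambda=\log(1+c)$ and $h_j=\log Y_j$, so that $0\le h_{j+1}-h_j\le\Lambda$. The function $\psi(h)=\log(1+Y_j(e^h-1))$ vanishes at zero, and it is concave on $[0,\infty)$ because $Y_j\ge1$. Moreover,
$$\psi(\Lambda)=\log(1+cY_j)\ge\tfrac12(h_j+h_{j+1}).$$
Therefore
$$\log(1+s_j)=\psi(h_{j+1}-h_j)\ge\frac{h_{j+1}-h_j}{\Lambda}\,\psi(\Lambda)\ge\frac{h_{j+1}^2-h_j^2}{2\Lambda}.$$
Summing and using (14) gives $h_k^2\le2\Lambda d(\Lambda+h_k)$. Hence $h_k\le(2d+1)\Lambda$, and $E_k\le c(1+c)^{2d+1}$. ∎

For the architecture (4) with $\tau=n$, the bound reads $\log\Gamma=O(n(n+m)\log\kappa)$. Some exponential dependence on dimension is unavoidable for any controller (Chen and Hazan, 2021).

## 6. SAFETY CERTIFICATES AND CONSISTENCY

Now let the data come from (1), where $(A_*,B_*,C_*)$ is the triple of some $\theta_*\in\Theta$. Define
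$$\mathcal N_T=|x_0|^2+\sum_{t\le T}\alpha^t\big(|w_t|^2+|\xi_t|^2+|v_t|^2\big).$$

*Corollary 7.* Assume the conditions of Theorem 6. Suppose that for some $a\ge1$ and $b\ge0$,
$$J_k(\theta_k)\le aJ_k(\theta_*)+b\,t_k\qquad\text{for all }k. \tag{15}$$
Then, with $\Gamma=\kappa^{O(d\tau)}$,
$$\sum_{t\le T}\alpha^t\big(|x_t|^2+|u_t|^2\big)\le\Gamma\,(a\,\mathcal N_T+bT)\qquad\text{for all }T. \tag{16}$$
In particular:

i. Minimizers of $J_k$ satisfy (15) with $a=1$ and $b=0$. For $\alpha=1$ the loop has finite $\ell_2$ gain. For $\alpha>1$ it is exponentially stable, in the sense that
$$|x_T|^2+|u_T|^2\le\Gamma\Big(\alpha^{-T}|x_0|^2+\sum_{t\le T}\alpha^{t-T}\big(|w_t|^2+|\xi_t|^2+|v_t|^2\big)\Big).$$

ii. For $\alpha=1$, minimizers of $l_k$ satisfy (15) with $a,b=\kappa^{O(1)}$. Suppose in addition that $x_0$ and the triples $(w_t,\xi_t,v_t)$ are independent Gaussian vectors with bounded means and covariances. Then there is a constant $C_0$ such that, for each $\gamma\in(0,1)$, with probability at least $1-\gamma$,
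$$\sum_{t\le T}\big(|x_t|^2+|u_t|^2\big)\le C_0\big(1+T+\log(1/\gamma)\big)\qquad\text{for all }T .$$

*Proof.* The error $\tilde x_t=x_t-\hat x_t(\theta_*)$ obeys
$$\tilde x_{t+1}=(A_*-L_*C_*)\tilde x_t+w_t-L_*\xi_t,\qquad e_t(\theta_*)=C_*\tilde x_t+\xi_t .$$
Both signals therefore have weighted energy at most $c\,\mathcal N_T$ on $[0,T]$.

Choose $k$ with $t_k\le T<t_{k+1}$. Theorem 6 bounds $E_k$ by the right side of (16). Step 1 of its proof, with $\theta_*$ in place of $\theta_{j+1}$, extends the bound through time $T$ at the cost of a factor $c$. Finally, $x_t=\hat x_t(\theta_*)+\tilde x_t$ and (7) give (16). Part i follows at once.

For part ii, $l_k(\theta_k)\le l_k(\theta_*)$ implies
$$\kappa^{-1}\sum_{t=1}^{t_k}|e_t(\theta_k)-m_t(\theta_k)|^2\le\kappa\sum_{t=1}^{t_k}|e_t(\theta_*)-m_t(\theta_*)|^2+2p\,t_k\log\kappa .$$
Since $|m_t|\le\kappa$ and $e_0=y_0$ for every model, this gives (15). In the Gaussian case, $\mathbb E\exp(s\mathcal N_T)\le\exp(C_1(T+1))$ for some $s,C_1>0$. Markov's inequality and a union bound over $T$ finish the proof. ∎

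Stability has been obtained without any convergence of the estimates. The classical consistency argument (Ljung, 1998) is now available without circularity. Let $H_\theta=C(qI-A+LC)^{-1}[L\;\;B]$ be the transfer matrix of the predictor.

*Theorem 8.* Assume the conditions of Theorem 6 with $\alpha=1$. Let $\Theta$ be a compact subset of a Euclidean space, let $A,B,C,L,S$ be continuous in $\theta$, and let $m_t\equiv0$. Suppose the residuals $e_t^*=e_t(\theta_*)$ are i.i.d. $\mathcal N(0,S_*)$. Let $v_t$ be i.i.d. $\mathcal N(0,\sigma^2I)$ with $\sigma>0$, independent of $e^*$. If $\theta_k$ is a measurable minimizer of $l_k$, then almost surely every limit point $\theta$ of $(\theta_k)$ satisfies $H_\theta=H_*$ and $S_\theta=S_*$.

The condition on $e^*$ holds for white, zero-mean Gaussian disturbances when $L_*$ and $S_*$ come from the steady-state Kalman filter and $x_0$ is drawn independently from its error distribution.

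*Proof.* Theorem 6 and (15) give $\limsup T^{-1}\|z\|_{[0,T]}^2\le C_2$ almost surely, with $C_2$ deterministic.

Fix $\theta$ and put $\delta_t=e_t(\theta)-e_t^*=(H_*-H_\theta)z_t$. This signal is predictable and has energy $O(T)$. By the strong law for martingales,
$$\frac{l_k(\theta)-l_k(\theta_*)}{t_k}=\Big[\operatorname{tr}(S_\theta^{-1}S_*)-p-\log\det(S_\theta^{-1}S_*)\Big]+\frac1{t_k}\sum_{t=1}^{t_k}\delta_t^TS_\theta^{-1}\delta_t+o(1).$$
The bracket is nonnegative, and it is positive unless $S_\theta=S_*$.

Suppose $H_\theta\ne H_*$. Let $i$ be the first lag at which $H_*-H_\theta$ has a nonzero coefficient $[G_y\;\;G_u]$. If $G_u\ne0$, then $\delta_{t+i}$ equals $G_uv_t$ plus a term determined before $v_t$ is drawn. Otherwise it equals $G_ye_t^*$ plus a term determined before $e_t^*$ is drawn. In both cases the same strong law bounds $\liminf T^{-1}\|\delta\|_{[0,T]}^2$ below by a positive constant.

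Thus, if $(H_\theta,S_\theta)\ne(H_*,S_*)$, the normalized difference above eventually exceeds a deterministic positive number. By Assumption 1, the impulse response of $H_\theta$ is continuous in $\theta$ in the $\ell_1$ norm. The energy bound therefore keeps the difference eventually positive, uniformly on a deterministic open neighborhood of $\theta$. Countably many such neighborhoods cover all these $\theta$, and almost surely each contains only finitely many $\theta_k$. ∎

## 7. PRACTICAL IMPLEMENTATION

In the setting of (Somarakis et al., 2020), $\Theta$ is a ball of controllable models, $A_\theta$ is affine in $\theta$, and $B$ is known. Their criterion is (5) with the residual (4), offset $\mu_\theta$ and $S_\theta=A_\theta\Xi A_\theta^T+\Xi+\Sigma_\theta$. Here $\mu_\theta$ and $\Sigma_\theta$ are the mean and covariance of $w_t$, and $\Xi$ is the covariance of $\xi_t$. When $\Xi\ne0$ this is in general only a quasi-likelihood, because $y_t$ is correlated with $\xi_t$. Corollary 7 still applies to its minimizer whenever $S_\theta\succ0$ on $\Theta$. The safety condition is explicit: use the LQ gain and refresh it every $n$ steps.

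Global optimization of that criterion is not required. In this setting $J_k$ is a convex quadratic whose coefficients can be updated recursively. Given a proposal $\hat\theta$ from any method, such as a heavy-ball iteration, accept it if
$$J_k(\hat\theta)\le a\min_{\theta\in\Theta}J_k(\theta)+b\,t_k ,$$
and otherwise use the minimizer of $J_k$. Then (15) holds, and so does the certificate (16).

## 8. TWO LOOPS THAT FAIL

Symbols introduced in this section are local to it.

### 8.1 A Shorter Hold

*Proposition 9.* Let $n\ge2$ and $\tau\le n-1$. There are $n$ controllable single-input models for which the noise-free LQ loop (4), with $v=0$, diverges exponentially along a sequence of exact minimizers satisfying $J_k(\theta_k)=1$.

*Proof.* Index the standard basis $f_j$ modulo $n$. Let $Af_j=2f_{j+1}$, and let model $j$ have input matrix $B=f_j$. The Riccati iteration preserves diagonal matrices, so $P$ is diagonal and the gain of model $j$ is a multiple of $f_{j-1}^T$.

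Take any of these models as the plant and start at $x_0=f_0$. At time $t_k$ select model $j\equiv t_k$. If $x_{t_k}=2^{t_k}f_j$, the state moves through multiples of $f_j,\ldots,f_{j+\tau-1}$ during the period. None of these is $f_{j-1}$. By induction, $u_t=0$ and $x_t=2^tf_t$ for all $t$. Every model has $e_0=f_0$ and $e_t=0$ for $t\ge1$. ∎

### 8.2 A Spectral Margin in Place of Optimality

Consider fully observed models
$$x_{t+1}=A_\theta x_t+B_\theta u_t+\mu_\theta+w_t,\qquad x_0=0,$$
with invertible $B_\theta$, and the control
$$u_t=-K_{\theta_k}x_t-B_{\theta_k}^{-1}\mu_{\theta_k}+v_t,\qquad t_k\le t<t_{k+1}.$$
All $w_t$ and $v_t$ are independent standard Gaussian vectors, so every state and input is excited. For $k\ge1$, $\theta_k$ is any exact maximum likelihood estimate. Equivalently, it minimizes the sum of squared residuals of the transitions observed up to time $t_k$.

*Theorem 10.* Let $\epsilon\in(0,1)$ and $\tau\ge1$. There are a dimension $n$ depending only on $\epsilon^\tau$, a compact nonconvex set $\Theta$ of triples $(A,B,\mu)$, a plant $\theta_*\in\Theta$, an initial model $\theta_0$ and a continuous design $\theta\mapsto K_\theta$ with
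$$\rho(A_\theta-B_\theta K_\theta)\le\epsilon\qquad\text{for all }\theta\in\Theta,$$
such that, with positive probability,
$$\liminf_{t\to\infty}\frac{\log|x_t|}{t}>0\qquad\text{and}\qquad\inf_k|\theta_k-\theta_*|>0 .$$

Thus no positive spectral bound is sufficient. Taking $\epsilon=2^{-1/\tau}$ with $\tau$ large gives examples with $\tau\ge n$. On those same model sets the LQ design is safe by Corollary 7, with the bounded feedforward absorbed into $v_t$.

Two known effects enter the proof. Regression can be inconsistent when subsystems share an explosive mode (Phillips and Magdalinos, 2013). A learner can also cycle between wrong models, each favored by the data the other produces (Nyarko, 1991). Here each effect sustains the other, although the true model is a candidate.

*Proof. Step 1: construction.* Put
$$\eta=\epsilon^\tau,\quad G=e^M=\frac{8}{\eta^2},\quad h=\tau^{-1/2},\quad \varsigma^2=1+\frac{h^2}{4},\quad \bar\mu=M\varsigma h,\quad a=\frac{\eta}{68\tau G^6}.$$
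Let $N$ be the least integer exceeding $68G^8(5M^2+2)/\eta^2$. The state is $(x^0,\ldots,x^N,x^{\rm s},x^{\rm r})$, with $x^i\in\mathbb R^2$ and scalar $x^{\rm s},x^{\rm r}$. So $n=2N+4$ depends only on $\eta$. Inputs and noises are partitioned in the same way.

The plant has $A_*=0$, $\mu_*=0$ and $B_*=\operatorname{diag}(I,h,1)$, and we set $K_*=0$. The other models, called rivals, are indexed by $\sigma=\pm1$ and $b\in[-1,1]^N$. A rival predicts the blocks of the next state by
$$u^0,\qquad u^i-a(x^i-b_ix^0)\quad(1\le i\le N),\qquad \tfrac h2u^{\rm s}+\sigma\bar\mu,\qquad u^{\rm r}+h .$$

Let $f_+,f_-$ be the standard basis of $\mathbb R^2$. Put $g_+=(\epsilon,G)^T$, $g_-=(G,\epsilon)^T$ and $F_\sigma=f_\sigma g_\sigma^T$. The control of a rival is
$$u^i=F_\sigma x^i+v^i\quad(0\le i\le N),\qquad u^{\rm s}=-2\sigma\bar\mu/h+v^{\rm s},\qquad u^{\rm r}=-h+v^{\rm r}.$$
Its nominal closed loop is block triangular, with eigenvalues in $\{0,\epsilon,-a,\epsilon-a\}$. Since $a\le\epsilon$, the spectral bound holds. The gain is constant on each of the three components of $\Theta$, so it is continuous.

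Let $\theta_0$ be a rival with $\sigma=1$. Until Step 5 we study the auxiliary loop in which the likelihood is maximized over rivals only.

*Step 2: the sign changes often.* Let $\sigma_t$ be the sign in use at time $t$, and put $\nu_t=w_t^{\rm s}+\frac h2v_t^{\rm s}$. The only residual of a rival that depends on its sign $\sigma$ is $\nu_t-\bar\mu(\sigma_t+\sigma)$. Almost surely, the sign selected at $t_k$ is therefore that of
$$Q_k=\frac h\varsigma\sum_{t<t_k}(\nu_t-\bar\mu\sigma_t),$$
where $\operatorname{sign}0=1$. This is a Markov chain:
$$Q_{k+1}=Q_k-M\operatorname{sign}Q_k+Z_k,\qquad Q_0=0,$$
with $Z_k$ i.i.d. standard Gaussian. It is independent of the noises in the other blocks.

We have $|Q_{k+1}|\le\max(|Q_k|-M,M)+|Z_k|$ and $\mathbb Ee^{|Z_k|}<4$. Hence
$$\mathbb E\big[e^{|Q_{k+1}|}\mid Q_k\big]\le\tfrac12e^{|Q_k|}+4G .$$
The transition density is continuous and positive. By the drift criterion (Meyn and Tweedie, 2009), the chain has a unique invariant law, which is ergodic and has a positive density. The bound $\mathbb Ee^{|Q_k|}\le8G$ holds both from $Q_0=0$ and in stationarity.

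If the sign does not change, $|Q_{k+1}|\le|Q_k|-M+|Z_k|$. If it does, $|Q_{k+1}|\le|Q_k|+M+|Z_k|$. So the number $R$ of sign changes among $Q_k,\ldots,Q_{k+i}$ satisfies
$$2MR\ge Mi-|Q_k|-\sum_{l=k}^{k+i-1}|Z_l| .$$

Define $\Pi_0=1$ and $\Pi_{t+1}=(g_{\sigma_{t+1}}^Tf_{\sigma_t})\Pi_t$. The factor equals $G$ at a sign change and $\epsilon$ otherwise. Let $t$ lie in period $k$ and let $j\ge t$ lie in period $k+i$. Then $\Pi_j/\Pi_t\ge G^R\eta^{i+1}$, so
$$(\Pi_t/\Pi_j)^2\le\eta^{-2}8^{-i}\exp\Big(|Q_k|+\sum_{l=k}^{k+i-1}|Z_l|\Big). \tag{17}$$
Since $\mathbb E|Z_l|<\log8$, this shows that $\Pi_j$ grows exponentially almost surely. The right side of (17) has mean at most $G^22^{-i}$. Therefore, from $Q_0=0$ and in stationarity,
$$\mathbb E\sum_{j>t}(\Pi_t/\Pi_j)^2\le2\tau G^2. \tag{18}$$

*Step 3: the explosion exposes future noise.* Each planar block obeys $x_{t+1}^i=F_{\sigma_t}x_t^i+\omega_t^i$, where $\omega^i=w^i+v^i$. Solving this recursion gives
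$$x_{t+1}^i=f_{\sigma_t}\Pi_tX^i+\chi_{t+1}^i, \tag{19}$$
where
$$X^i=\sum_{j\ge0}\frac{g_{\sigma_{j+1}}^T\omega_j^i}{\Pi_{j+1}},\qquad \chi_{t+1}^i=\omega_t^i-f_{\sigma_t}\sum_{j\ge t}\frac{\Pi_t}{\Pi_{j+1}}\,g_{\sigma_{j+1}}^T\omega_j^i .$$
The series converge by (18). Given the signs, the $X^i$ are i.i.d. nondegenerate Gaussian variables. Hence the event
$$\mathcal A=\{0<|X^0|,\ |X^i|\le|X^0|\text{ for all }i\}$$
has probability $1/(N+1)$.

Conditioning on the signs and using (18), we obtain
$$\mathbb E|\chi_{t+1}^i|^2\le8+16\tau G^4\le17\tau G^4,$$
$$\mathbb E\big[(w_{t+1}^i)^T\chi_{t+1}^i\big]=-\mathbb E\Big[\frac{\Pi_t}{\Pi_{t+2}}\,g_{\sigma_{t+2}}^Tf_{\sigma_t}\Big]\le-\frac{\eta}{G^2},$$
and $\mathbb E[(w_{t+1}^i)^T\chi_{t+1}^0]=0$ for $i\ge1$.

The same bounds hold for the almost sure time averages. For the stationary chain this follows from Birkhoff's theorem, applied period by period to the chain together with the independent noises. It transfers to our chain because the law of $Q_1$ is absolutely continuous with respect to the invariant law.

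In particular $|\chi_t^0|^2=O(t)$. By (19), $|x_t^0|$ grows exponentially on $\mathcal A$.

*Step 4: a rival fits better than the plant.* On $\mathcal A$, choose $b_i=X^i/X^0$. This choice uses the future, but it serves only to bound a minimum over $b$. By (19), the residual of block $i$ is
$$w_t^i+a(\chi_t^i-b_i\chi_t^0),\qquad t\ge1,$$
while that of the plant is $w_t^i$. By Step 3, the long-run excess squared residual per period in this block is at most
$$\tau\Big(-\frac{2a\eta}{G^2}+68a^2\tau G^4\Big)=-\frac{\eta^2}{68G^8}.$$

Block $0$ contributes nothing. By the strong law, coordinate $x^{\rm s}$ contributes at most $\tau(h^2/4+4\bar\mu^2)\le\frac14+5M^2$ per period, for either $\sigma$. Coordinate $x^{\rm r}$ has residual $w_t^{\rm r}-h$ and contributes $1$ per period.

By the choice of $N$, the total is negative. Let $\Delta_k$ be the sum of squared residuals of the best rival at time $t_k$, minus that of the plant. Then $\Delta_k\to-\infty$ almost surely on $\mathcal A$.

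*Step 5: return to the actual loop.* For $k\ge1$, the noise sample $w_0^{\rm r}$ enters $\Delta_k$ only through the term $-2hw_0^{\rm r}$. The variable $\sup_{k\ge1}(\Delta_k+2hw_0^{\rm r})$ is finite on $\mathcal A$. This variable and $\mathcal A$ are jointly independent of $w_0^{\rm r}$.

Since $w_0^{\rm r}$ is unbounded above, with positive probability $\mathcal A$ occurs and $\Delta_k<0$ for every $k\ge1$. On that event the maximum likelihood estimate over $\Theta$ is always a rival. By induction the actual loop then coincides with the auxiliary loop. The state grows exponentially, and the rivals lie at positive distance from $\theta_*$. ∎

## 9. DISCUSSION

The circular dependence between identification and stability can really occur: in Theorem 10 an explosion keeps exact maximum likelihood away from the true model. For LQ designs it is removed by a hold of $n+\ell-1$ steps, after which a good fit to past data certifies stability.

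Several questions remain. The example in Theorem 10 uses a nonconvex model set, an uncertain input matrix and a tailored design. It does not decide the case of pole placement on a ball with known $B$. Proposition 9 relies on exact ties, so it leaves open whether Gaussian noise and probing make LQ updates at every step almost surely safe on every compact model set. We have not determined the best hold time for $\ell>1$, or the best exponent in $\Gamma$.
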